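# The Price of the Maximum Misclassification Penalty: Exact Budget Trade-offs for Information Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of information sources for hypothesis testing when a selected set is judged by the largest misclassification penalty it fails to rule out, averaged over the true hypothesis. We ask how much extra budget an efficient algorithm needs to come within $\epsilon$ of the best set of cost $K$. For the total penalty, the classical answer is a factor of $\ln(1/\epsilon)$. For the maximum penalty, assuming P ≠ NP, we determine the best polynomial-time guarantee at every budget factor and every value of the optimum. The guarantees for the two metrics coincide up to a budget factor of $5/2$ and later separate exponentially: the maximum penalty needs a factor asymptotic to $(\ln 2)^2/(\epsilon\ln(1/\epsilon))$. If the budget only has to hold on average, the necessary and sufficient factor falls to $(\frac12+o(1))\ln^2(1/\epsilon)$. Finally, we show that greedily optimizing the total penalty in place of the maximum penalty, with budget $\beta K$, has worst-case excess penalty exactly $1/(1+\beta)$. This settles a question of Bhargav, Ghasemi and Sundaram.

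## 1. Introduction

A classifier that reads only a few sensors may be unable to tell some states of the world apart, and some of these confusions matter more than others. Bhargav et al. (2024) model this with a row-stochastic penalty matrix. They score a set of sources either by the largest penalty among the confusions that remain, or by the sum of those penalties. Both scores are NP-hard to optimize under a budget.

A designer who cannot compute the best selection can compensate by buying more sensors. Consider a surveillance system that must separate a drone from several kinds of harmless aircraft, with similar penalties for all of these errors. Under the total penalty, each confusion that is removed earns credit, and the gap to the optimum closes exponentially as the budget grows. Under the maximum penalty, little is gained until all of the confusions are removed, so much of the extra spending may be wasted. How much budget does it take to make up for limited computation in this case?

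### 1.1 Related Work

Source selection for Bayesian learning was studied by Ye et al. (2021). Bhargav et al. (2025) consider misclassification penalties when selected sources may be deleted.

Reducing the total penalty is a weighted coverage problem. Greedy selection has an exponentially small error in the budget factor (Nemhauser et al., 1978; Khuller et al., 1999), and the reduction of Feige (1998) shows that this is optimal. Dudycz et al. (2020) and Barman et al. (2021) obtain tight ratios, expressed through Poisson variables, for concave rewards of coverage. Concavity ensures that spreading the budget unevenly does not help in their hard instances. The maximum penalty has no such property.

All-or-nothing rewards also arise in partial set multi-cover. Shi et al. (2017, 2018) give bicriteria algorithms for that problem, with cost factors of $1/\epsilon$ times quantities that grow with the instance. For constraint satisfaction under a global cardinality constraint, Ghoshal and Lee (2023) convert integrality gaps into hardness under the Small-Set Expansion Hypothesis, losing logarithmic and arity-dependent factors. Our thresholds are independent of the size of the instance, have no such loss, and assume only P ≠ NP.

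The closest work is Bhargav et al. (2024). Using the submodularity ratio $\gamma$ of Das and Kempe (2018), they give a greedy guarantee of a fraction $1-e^{-\gamma}$ of the best possible reduction in the maximum penalty. Their value of $\gamma$ is the smallest gap between penalties within a row divided by the largest. With $m$ hypotheses it is at most $1/(m-1)$, so the guarantee vanishes as $m$ grows. They propose the total penalty as a substitute, and leave open (in their Appendix B) what this substitution guarantees for the original objective.

### 1.2 Contributions

First, we determine the exact trade-off between budget and maximum penalty, by giving a deterministic algorithm and a matching hardness result (Theorems 3 and 5). Next, we find the sharp budget factor when the budget is only enforced on average (Theorem 8). Finally, we give a tight analysis of the total penalty as a substitute metric (Theorem 9). The table lists the budget factor needed for excess penalty $\epsilon$, up to $1+o(1)$ as $\epsilon\to0$.

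| Setting | Budget factor |
|---|---|
| Total penalty (known) | $\ln(1/\epsilon)$ |
| Maximum penalty, budget on average | $\frac12\ln^2(1/\epsilon)$ |
| Maximum penalty, hard budget | $(\ln2)^2/(\epsilon\ln(1/\epsilon))$ |
| Maximum penalty, by greedy selection on the total penalty | $1/\epsilon$ |

The main technical step is a reduction (Proposition 4) that is tight at all budgets simultaneously. It combines partition systems in the style of Feige (1998) with dummy questions in the style of Feige and Kilian (2000). The dummy questions force the budget to be spread evenly, as in the mixing Label Cover of Holmerin and Khot (2004). The algorithms use standard tools: partial enumeration with independent rounding (Kulik et al., 2009), and the random thresholds of prize-collecting problems (Williamson and Shmoys, 2011).

## 2. Minimum-Penalty Information Set Selection with an Enlarged Budget

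Let $\Theta=\{\theta_1,\dots,\theta_m\}$, $m\ge2$, be the hypotheses and $\mathcal D=\{1,\dots,n\}$ the sources. Source $i$ has cost $c_i>0$ and likelihood $\ell_i(\cdot\mid\theta)$. We write $c(I)=\sum_{i\in I}c_i$ and $[k]=\{1,\dots,k\}$. All input numbers are rational.

**Assumption 1.** *The observation spaces are finite, and the likelihoods are positive and known. Given the true state, observations are independent across sources and i.i.d. over time.*

Let $S_{pq}=\{i:\ell_i(\cdot\mid\theta_p)\ne\ell_i(\cdot\mid\theta_q)\}$. A set $I\subseteq\mathcal D$ *separates* $p$ from $q$ if it meets $S_{pq}$. The observationally equivalent set of $p$ is
$$F_p(I)=\{q: I\cap S_{pq}=\emptyset\}.$$
When $\theta_p$ is true, the Bayesian belief from a uniform prior converges to the uniform distribution on this set (Ye et al., 2021; Bhargav et al., 2024).

The penalty for predicting $\theta_q$ when $\theta_p$ is true is $\xi_{pq}\ge0$, where $\xi_{pp}=0$ and $\sum_q\xi_{pq}=1$. The maximum and total penalties, averaged over the true state, are
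$$P(I)=\frac1m\sum_p\max_{q\in F_p(I)}\xi_{pq},\qquad T(I)=\frac1m\sum_p\sum_{q\in F_p(I)}\xi_{pq}.$$
Thus $0\le P(I)\le T(I)\le T(\emptyset)=1$.

The Minimum-Penalty Information Set Selection (MPIS) Problem is to minimize $P(I)$ subject to $c(I)\le K$, where $K>0$. We write $I^*$ for an optimal set and $P^*=P(I^*)$. The utility used by Bhargav et al. (2024) is $\Lambda=m(1-P)$.

**Problem 1 (MPIS with budget factor $\beta$).** Fix a rational $\beta\ge1$. Given an MPIS instance, find a set $I$ with $c(I)\le\beta K$ whose excess penalty $P(I)-P^*$ is as small as possible.

### 2.1 Layer Decomposition and Rounding Algorithm

Sort the off-diagonal entries of row $p$ as $\xi_{p(1)}\ge\dots\ge\xi_{p(m-1)}$, and put $\xi_{p(m)}=0$. For $j\in[m-1]$, the *layer* $Q_{pj}$ is the set of column indices of the first $j$ entries. Its weight is
$$w_{pj}=\frac jm\big(\xi_{p(j)}-\xi_{p(j+1)}\big).$$
A set $I$ *resolves* the layer if it separates $p$ from every $q\in Q_{pj}$. All proofs are in Appendix A.

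**Lemma 1.**

*(a) The weights $w_{pj}$ are nonnegative and sum to $1$, and*
$$P(I)=\sum_{p,j}\frac{w_{pj}}j\,\mathbf 1[I\text{ does not resolve }Q_{pj}].$$

*(b) If $I\subseteq I'$, then $0\le P(I)-P(I')\le T(I)-T(I')$.*

Part (a) gives the following linear relaxation of MPIS:
$$
\begin{aligned}
\min\ &\sum_{p,j}w_{pj}\frac{1-y_{pj}}j\\
\text{s.t. }&y_{pj}\le\sum_{i\in S_{pq}}x_i\quad(q\in Q_{pj}),\qquad \sum_ic_ix_i\le K,\qquad x_i,y_{pj}\in[0,1].
\end{aligned}\tag{1}
$$
Per unit of weight, the relaxation charges $(1-y)/j$ for a layer of size $j$ and value $y$. If each of its pairs were separated independently with probability $1-e^{-\beta y}$, the expected charge would be
$$s_\beta(j,y)=\frac{1-(1-e^{-\beta y})^j}{j}.$$

**Definition (Trade-off curve).** A *profile* is a finite list $(\lambda_a,j_a,y_a)_a$, where the $\lambda_a\ge0$ sum to $1$, the $j_a$ are positive integers, and $y_a\in[0,1]$. For $r\in[0,1]$, define
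$$\psi_\beta(r)=\sup\Big\{\sum_a\lambda_a s_\beta(j_a,y_a)\ :\ \sum_a\lambda_a\frac{1-y_a}{j_a}=r\Big\},$$
where the supremum is over profiles.

**Lemma 2.** *The function $\psi_\beta$ is concave, nondecreasing and $\beta$-Lipschitz. It satisfies $\psi_\beta(r)\ge r+(1-r)e^{-\beta}$, with equality at $r=0$ and $r=1$.*

Algorithm 1 guesses the expensive sources and rounds the others. It uses the function $P_L$, obtained from Lemma 1(a) by treating every layer with $j>L$ as unresolved. Note that $P\le P_L\le P+1/L$.

> **Algorithm 1: Rounding under a hard budget**
>
> **Input:** an MPIS instance, $\beta\ge1$, and an integer $L\ge2$.
>
> For every $G\subseteq\mathcal D$ with $|G|\le L^3$ and every $\kappa\in\{0,c_1,\dots,c_n\}$ such that $K'=K-c(G)-L^2\kappa\ge0$:
>
> 1. Solve (1) with the added constraints $x_i=1$ for $i\in G$, $x_i=0$ for $i\notin G$ with $c_i>\kappa$, and $\sum_{i\notin G}c_ix_i\le K'$.
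> 2. Let $R$ contain each $i\notin G$ independently with probability $\min\{1,(1-1/L)\beta x_i\}$. Put $\bar c=\mathbb E\,c(R)$ and $\sigma=L^2\kappa+\beta K'/L$.
> 3. Let $\Phi(R)=P_L(G\cup R)+(c(R)-\bar c)^2/\sigma^2$, omitting the second term if $\kappa=0$. By the method of conditional expectations, find an outcome $R_0$ with $\Phi(R_0)\le\mathbb E\,\Phi(R)$.
> 4. Record $G\cup R_0$ if its cost is at most $\beta K$.
>
> **Output:** the set of least penalty $P$ among $\emptyset$ and the recorded sets.

**Theorem 3.** *Fix $\beta\ge1$ and $\epsilon\in(0,1)$. With $L=\lceil(2\beta+2)/\epsilon\rceil$, Algorithm 1 runs in deterministic polynomial time and returns a set $I$ with*
$$c(I)\le\beta K,\qquad P(I)\le\psi_\beta(P^*)+\epsilon .$$

The theorem allows arbitrary costs and tied penalties. The degree of the polynomial depends on $\beta$ and $\epsilon$.

### 2.2 Matching Hardness

The next result shows that every profile is realized by computationally hard instances.

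**Proposition 4.** *Fix a profile, $B\ge1$ and $\epsilon>0$. There is a polynomial-time reduction from 3SAT to MPIS instances with unit costs and binary observations, such that $|P(\emptyset)-\sum_a\lambda_a/j_a|\le\epsilon$ and the following hold.*

*(a) If the formula is satisfiable, then $P^*\le\sum_a\lambda_a(1-y_a)/j_a+\epsilon$.*

*(b) If it is unsatisfiable, then every set $I$ with $b:=c(I)/K\le B$ has*
$$P(I)\ge\sum_a\lambda_as_b(j_a,y_a)-\epsilon .$$

*The rows of the penalty matrix can be required either to have pairwise distinct entries, or to have at most $\max_aj_a$ nonzero entries.*

**Theorem 5.** *Fix $\beta\ge1$, $r\in[0,1)$ and $0<\epsilon<(\psi_\beta(r)-r)/2$. It is NP-hard to distinguish instances with $P^*\le r+\epsilon$ from instances in which every set of cost at most $\beta K$ has $P(I)\ge\psi_\beta(r)-\epsilon$. This holds with unit costs, binary observations, and distinct penalties in each row.*

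In particular, the uniqueness assumption on the penalties in Bhargav et al. (2024) does not improve the curve.

**Remark 1.** We measure error additively because no constant fraction of the best reduction in penalty can be guaranteed. For fixed $\beta\ge1$ and $\zeta\in(0,1)$, it is NP-hard to find a set with $c(I)\le\beta K$ and $P(\emptyset)-P(I)\ge\zeta(P(\emptyset)-P^*)$, even with at most two nonzero penalties per row (Appendix A.5).

### 2.3 Shape of the Trade-off

For comparison, suppose that the optimal total penalty at budget $K$ is $r$. After spending $\beta K$, greedy selection has total penalty at most $r+(1-r)e^{-\beta}$. The optimality of this classical bound is the case $j_a=1$, $y_a\in\{0,1\}$ of Proposition 4, in which each row has one nonzero entry and $P=T$.

Let $\mathcal E(\beta)=\max_r(\psi_\beta(r)-r)$ denote the worst-case excess for the maximum penalty.

**Theorem 6.**

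*(a) If $1\le\beta\le5/2$, then $\psi_\beta(r)=r+(1-r)e^{-\beta}$ for all $r\in[0,1]$.*

*(b) If $\beta\ge3$, then $\psi_\beta(r)>r+(1-r)e^{-\beta}$ for all $r\in(0,1)$.*

*(c) As $\beta\to\infty$, for each fixed $r\in(0,1)$,*
$$\psi_\beta(r)-r\sim(1-r)\frac{(\ln2)^2}{\beta\ln\beta},\qquad \mathcal E(\beta)\sim\frac{(\ln2)^2}{\beta\ln\beta}.$$

So the lack of submodularity costs nothing in the worst case near the original budget. It becomes costly when the designer spends more to obtain high accuracy.

**Corollary 7.** *Assume P ≠ NP. The infimum of the budget factors for which a polynomial-time algorithm can always achieve $P(I)\le P^*+\epsilon$ is*
$$(1+o(1))\frac{(\ln2)^2}{\epsilon\ln(1/\epsilon)}\qquad(\epsilon\to0).$$

## 3. Information Set Selection under an Average Budget

A designer who faces the same classification task many times may use different sources on different occasions, and may only need to control the average cost. A *schedule* is an explicitly listed probability distribution on subsets of $\mathcal D$. The subset is drawn independently of the true state.

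**Problem 2 (MPIS with average budget factor $\beta$).** Given an MPIS instance, find a schedule with $\mathbb E\,c(I)\le\beta K$ whose excess penalty $\mathbb E\,P(I)-P^*$ is as small as possible.

For the total penalty, this freedom does not improve the worst-case guarantee, because $e^{-b}$ is convex in $b$. For the maximum penalty, it gives an exponential saving. Write $H_k=\sum_{i\le k}1/i$.

> **Algorithm 2: Rounding under an average budget**
>
> **Input:** an MPIS instance and $\epsilon\in(0,1)$.
>
> 1. Solve (1). Let $M$ be the least positive integer with $H_{M+1}/M\le\epsilon$.
> 2. Draw $k$ uniformly from $[M]$.
> 3. Select each source $i$ independently with probability $\min\{1,MH_kx_i/k\}$.
>
> **Output:** the selected set.

**Theorem 8.**

*(a) Algorithm 2 satisfies*
$$\mathbb E\,P(I)\le P^*+\epsilon,\qquad \mathbb E\,c(I)\le\big(\tfrac12H_M^2+1\big)K=\big(\tfrac12+o(1)\big)\ln^2(1/\epsilon)\,K .$$
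*A schedule with the same guarantees, supported on at most two sets, can be computed deterministically in time polynomial in the input size and $1/\epsilon$.*

*(b) For every $\zeta\in(0,\frac12)$ and every sufficiently small fixed $\epsilon>0$, it is NP-hard to find a schedule with $\mathbb E\,P(I)\le P^*+\epsilon$ and $\mathbb E\,c(I)\le(\frac12-\zeta)\ln^2(1/\epsilon)\,K$.*

The lower bound uses layers of many sizes in one instance. Their weights are chosen so that no level of spending gives a good return per unit of cost.

## 4. Total Penalty as an Alternate Metric

We now consider optimizing $T$ when the objective of interest is $P$. The *total-penalty greedy algorithm* starts from $\emptyset$ and repeatedly adds a source maximizing $(T(I)-T(I\cup\{i\}))/c_i$.

**Theorem 9.** *Every set $I$ reached by the total-penalty greedy algorithm with $c(I)\ge\beta K$ satisfies*
$$P(I)\le P^*+\frac{1-P^*}{1+\beta},\qquad\text{or equivalently}\qquad\Lambda(I)\ge\frac\beta{1+\beta}\,\Lambda(I^*).$$
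*For every rational $\beta\ge1$ and every $r\in[0,1)$, there is a sequence of unit-cost instances with $P^*\to r$ on which the greedy set of cost $\beta K$ has $P(I)\to r+(1-r)/(1+\beta)$. On these instances, that set is also the unique minimizer of $T$ under the budget $\beta K$.*

To obtain excess $\epsilon$, discard the sources that cost more than $K$. Then run the algorithm until it has spent at least $(1/\epsilon-1)K$ or exhausted the sources. The final cost is at most $K/\epsilon$. By Corollary 7, this is within a factor $\Theta(\log(1/\epsilon))$ of the best hard budget attainable in polynomial time, for any penalties and any number of hypotheses.

## 5. Conclusion

We determined how much extra budget compensates for limited computation in minimum-penalty information selection. The maximum and total penalties admit the same worst-case guarantee for budget factors up to $5/2$. At high accuracy, the maximum penalty needs an exponentially larger hard budget, while a schedule of two sets needs only a squared-logarithmic factor on average. We also gave the exact guarantee for using the total penalty as a substitute. These are worst-case results for fixed accuracy as the instance grows, and structured penalty matrices may admit better trade-offs.

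## Appendix A. Proofs

We use two published results.

**Harris's inequality** (Harris, 1960). For increasing events determined by independent Bernoulli variables, the probability of their intersection is at least the product of their probabilities.

**Hardness of Label Cover** (Arora et al., 1998; Raz, 1998; regularity as in Feige, 1998). An instance consists of a biregular bipartite graph $(U,V,E)$, alphabets $\Sigma_U,\Sigma_V$, and a map $\pi_\omega:\Sigma_V\to\Sigma_U$ for each edge $\omega$. A labeling $\chi$ satisfies $\omega=(u,v)$ if $\pi_\omega(\chi(v))=\chi(u)$. For every $\delta>0$, there are fixed alphabets and a polynomial-time reduction from 3SAT with the following property. For satisfiable formulas, some labeling satisfies all edges. For unsatisfiable formulas, every labeling satisfies at most a $\delta$ fraction of the edges.

### A.1 Proof of Lemma 1

(a) Summation by parts gives $\sum_jj(\xi_{p(j)}-\xi_{p(j+1)})=\sum_j\xi_{p(j)}=1$, so the weights sum to $1$. Suppose the first index not separated from $p$ has rank $k$. Then the unresolved layers of row $p$ are those with $j\ge k$, and $\sum_{j\ge k}w_{pj}/j=\xi_{p(k)}/m$. If there is no such index, row $p$ contributes zero to both sides.

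(b) We have $F_p(I')\subseteq F_p(I)$, which gives the first inequality. Let $q$ maximize $\xi_{pq}$ over $F_p(I)$. If $q\in F_p(I')$, the maximum in row $p$ does not change. Otherwise the maximum falls by at most $\xi_{pq}$ and the sum falls by at least $\xi_{pq}$. ∎

### A.2 Proof of Lemma 2

A mixture of profiles is a profile, so $\psi_\beta$ is concave. Giving weight $r$ to $(j,y)=(1,0)$ and weight $1-r$ to $(1,1)$ proves the lower bound. Since $s_\beta\le1$, the function attains its maximum $1$ at $r=1$. By concavity it is nondecreasing.

Put $\alpha=1-e^{-\beta y}$. Then $|\partial_ys_\beta|=\beta(1-\alpha)\alpha^{j-1}\le\beta/j$, because $j(1-\alpha)\alpha^{j-1}$ is a binomial probability. Also $s_\beta(j,1)\le e^{-\beta}$ by Bernoulli's inequality. Hence $s_\beta(j,y)\le e^{-\beta}+\beta(1-y)/j$, and so $\psi_\beta(r)\le e^{-\beta}+\beta r$. This gives $\psi_\beta(0)=e^{-\beta}$ and, by concavity, the Lipschitz bound. ∎

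### A.3 Proof of Theorem 3

**Running time.** There are $n^{O(L^3)}$ iterations. Given any partial outcome of $R$, the probability of resolving a layer of size $j\le L$ can be computed by inclusion–exclusion with $2^j$ terms. The other term of $\Phi$ is quadratic in independent indicators. Hence Step 3 takes polynomial time.

**A good iteration.** We claim that in some iteration the linear program has value $v\le P^*+1/L$. If $|I^*|\le L^3$, take $G=I^*$ and $\kappa=0$.

Otherwise, let $G_0$ consist of the $L^3$ most expensive members of $I^*$, and let $\kappa$ be the least cost in $G_0$. Split $G_0$ into blocks $B_1,\dots,B_L$ of size $L^2$. A pair separated by $I^*$ fails to be separated by $I^*\setminus B_k$ for at most one $k$. By Lemma 1(b),
$$\sum_k\big(P(I^*\setminus B_k)-P^*\big)\le\sum_k\big(T(I^*\setminus B_k)-T(I^*)\big)\le1 .$$
Choose $k$ with $P(I^*\setminus B_k)\le P^*+1/L$, and take $G=G_0\setminus B_k$. Since $c(B_k)\ge L^2\kappa$, we have $c(I^*\setminus G_0)\le K'$. Thus the indicator of $I^*\setminus B_k$ is feasible in Step 1, which proves the claim. We fix this iteration and its solution $(x,y)$.

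**Expected penalty.** Let $\beta'=(1-1/L)\beta$ and $q\in Q_{pj}$. If $S_{pq}$ meets $G$, the pair $(p,q)$ is always separated. Otherwise it is missed with probability at most
$$\prod_{i\in S_{pq}}e^{-\beta'x_i}\le e^{-\beta'y_{pj}}.$$
Separation is an increasing event. By Harris's inequality, $Q_{pj}$ is resolved with probability at least $(1-e^{-\beta'y_{pj}})^j$.

The list $(w_{pj},j,y_{pj})$ is a profile by Lemma 1(a), and $|\partial_\beta s_\beta|\le1$. Using Lemma 2, we obtain
$$\mathbb E\,P(G\cup R)\le\sum_{p,j}w_{pj}s_{\beta'}(j,y_{pj})\le\psi_\beta(v)+\frac\beta L\le\psi_\beta(P^*)+\frac{2\beta}L .$$

**The budget.** If $\kappa=0$, then $R$ is empty and the budget holds. If $\kappa>0$, then $\operatorname{Var}c(R)\le\kappa\beta K'$, while $\sigma>0$ and $\sigma^2\ge4L\kappa\beta K'$. The second term of $\Phi$ therefore has mean at most $1/(4L)$. In both cases,
$$\Phi(R_0)\le\mathbb E\,\Phi(R)\le\psi_\beta(P^*)+\frac{2\beta+2}L\le\psi_\beta(P^*)+\epsilon .$$
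If the right side is at least $1$, the empty set satisfies the theorem. Otherwise $\Phi(R_0)<1$, which forces $c(R_0)\le\bar c+\sigma$. Since $\bar c\le\beta'K'$,
$$c(G\cup R_0)\le c(G)+L^2\kappa+\beta K'\le\beta K .$$
So $G\cup R_0$ is recorded, and its penalty is at most $\Phi(R_0)$. ∎

### A.4 Proof of Proposition 4

**Constants.** Let $J=\max_aj_a$, and choose a rational $\eta>0$ with $\eta\le\epsilon/7$ and $\eta<1/(J+1)$. We may assume that the $\lambda_a$ and $y_a$ are rational, at the price of changing each sum in the statement by at most $\eta$, uniformly in $b\le B$.

Choose an integer $N\ge B$ such that every $d_a=y_aN$ is an integer and
$$\big|(1-b/N)^{d_a}-e^{-by_a}\big|\le\eta\qquad\text{for all }a\text{ and all }b\in[0,B].\tag{2}$$
Choose integers $t\ge(N/\eta)^2$ and $h\ge JNB/\eta$. Take a Label Cover instance with $\delta=\eta/(JNh)^2$.

**Queries and tests.** A *query at* $u\in U$ is a triple $g=(\omega,\tau,\mathbf v)$. Here $\omega=(u,v)$ is an edge, $\tau\in[t]$, and $\mathbf v\in V^t$ has $v_\tau=v$. The other coordinates of $\mathbf v$ are the dummy questions. If $u$ is uniform and $g$ is a uniform query at $u$, then $\omega$ is uniform in $E$ and $\mathbf v$ is uniform in $V^t$.

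A *test of type* $a$ consists of:

- a vertex $u\in U$;
- queries $g_{kl}$ at $u$, for $k\in[j_a]$ and $l\in[d_a]$;
- a function $z:\Sigma_U\to[N]$.

In a uniform test of type $a$, the vertex $u$ is uniform, the queries are independent given $u$, and $z$ is uniform and independent of the rest. There are polynomially many tests. List them with repetitions so that type $a$ makes up a fraction $\lambda_a$ of the list, and tests of the same type occur equally often. The list has polynomial length.

**The MPIS instance.** For each entry of type $a$ in the list, create $j_a$ hypotheses called *decoys* and $\lceil J/\eta\rceil$ hypotheses called *targets*. The row of a target has penalty $1/j_a$ on each decoy of its entry. The row of a decoy has penalty $1$ on one target of its entry.

The sources are the pairs $(\mathbf v,\boldsymbol\sigma)\in V^t\times\Sigma_V^t$. Each has cost $1$, and $K=|V|^t$. The source $(\mathbf v,\boldsymbol\sigma)$ *flags* the $k$th decoy of a test if, for some $l\in[d_a]$,
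$$g_{kl}\text{ has the form }(\omega,\tau,\mathbf v)\qquad\text{and}\qquad z(\pi_\omega(\sigma_\tau))=l .$$
Targets are never flagged. A source emits a Bernoulli$(2/3)$ observation under the hypotheses it flags, and a Bernoulli$(1/3)$ observation under all others.

A set $I$ *passes* a test if each of its decoys is flagged by some member of $I$. Let $\rho_a(I)$ be the fraction of tests of type $a$ that $I$ passes. The maximum penalty of a target is $0$ if its test is passed, and $1/j_a$ otherwise. Decoys make up at most an $\eta$ fraction of all hypotheses. Hence
$$\Big|P(I)-\sum_a\lambda_a\frac{1-\rho_a(I)}{j_a}\Big|\le\eta.\tag{3}$$
Since $\rho_a(\emptyset)=0$, this gives the assertion about $P(\emptyset)$.

**Satisfiable formulas.** Let $\chi$ satisfy every edge. For each $\mathbf v\in V^t$, select the source $(\mathbf v,(\chi(v_1),\dots,\chi(v_t)))$. The cost is $K$. If a test has $l:=z(\chi(u))\le d_a$, then its $k$th decoy is flagged through $g_{kl}$, for every $k$. Thus $\rho_a\ge d_a/N=y_a$, and (3) gives (a).

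**Unsatisfiable formulas.** Fix $I$ with $|I|=bK$ and $b\le B$. Define
$$A(\mathbf v)=\{\boldsymbol\sigma:(\mathbf v,\boldsymbol\sigma)\in I\},\qquad f(\mathbf v)=\min\{1,|A(\mathbf v)|/N\}.$$
For uniform $\mathbf v$ we have $\mathbb E|A(\mathbf v)|=b$, so $\mu:=\mathbb Ef\le b/N$. For a query $g=(\omega,\tau,\mathbf v)$, put
$$W(g)=\{\pi_\omega(\sigma_\tau):\boldsymbol\sigma\in A(\mathbf v)\}\subseteq\Sigma_U ,$$
and call $g$ *small* if $|A(\mathbf v)|\le h$. Let $\bar f(u)$ be the mean of $f(\mathbf v)$ over the queries at $u$.

Fix a type $a$. We show in three steps that
$$\frac{\rho_a(I)}{j_a}\le\frac{(1-e^{-by_a})^{j_a}}{j_a}+4\eta.\tag{4}$$
If $d_a=0$, no test of this type is passed, so assume $d_a\ge1$.

*Step 1: the sets $W(g_{kl})$ are usually disjoint.* Let $g,g'$ be independent uniform queries at a uniform $u$. We claim that
$$\Pr[g,g'\text{ are small and }W(g)\cap W(g')\ne\emptyset]\le h^2\delta.\tag{5}$$
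To see this, label the vertices independently as follows, using an arbitrary label whenever the relevant set $A(\cdot)$ is empty.

- For $u\in U$, draw a uniform query $(\omega',\tau',\mathbf v')$ at $u$ and a uniform $\boldsymbol\sigma'\in A(\mathbf v')$. Assign the label $\pi_{\omega'}(\sigma'_{\tau'})$.
- For $v\in V$, draw a uniform $\tau$, a uniform $\mathbf v$ with $v_\tau=v$, and a uniform $\boldsymbol\sigma\in A(\mathbf v)$. Assign the label $\sigma_\tau$.

For a uniform edge $\omega=(u,v)$, the queries $(\omega,\tau,\mathbf v)$ and $(\omega',\tau',\mathbf v')$ are distributed as $g,g'$. Given the event in (5), the edge is satisfied with probability at least $h^{-2}$. No labeling satisfies more than a $\delta$ fraction of the edges, so (5) follows.

A test has at most $JN$ queries. By Markov's inequality, each fails to be small with probability at most $B/h$. Hence the sets $W(g_{kl})$ of a uniform test are pairwise disjoint, except with probability at most
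$$JNB/h+(JN)^2h^2\delta\le2\eta .$$

*Step 2: disjoint sets give independent flags.* Fix $u$ and queries whose sets $W(g_{kl})$ are pairwise disjoint, and let $\mathbf v_{kl}$ be the tuple of $g_{kl}$. Over the choice of $z$, the events $\{l\in z(W(g_{kl}))\}$ are independent and have probabilities at most $f(\mathbf v_{kl})$. Decoy $k$ is flagged exactly when one of the events with first index $k$ occurs. So the test is passed with probability at most
$$\prod_k\Big(1-\prod_l\big(1-f(\mathbf v_{kl})\big)\Big).$$
This expression is nonnegative for all queries, so we may average it over all queries, disjoint or not. The queries are independent given $u$, and therefore
$$\frac{\rho_a(I)}{j_a}\le2\eta+\mathbb E_u\,\varphi(\bar f(u)),\qquad\varphi(x)=\frac{(1-(1-x)^{d_a})^{j_a}}{j_a}.\tag{6}$$

*Step 3: the budget is spread evenly.* The function $\varphi$ need not be concave, so we must show that $\bar f$ is nearly constant. Put $f_\tau(v)=\mathbb E[f(\mathbf v)\mid v_\tau=v]-\mu$. The function $\mathbf v\mapsto f_\tau(v_\tau)$ is the orthogonal projection of $f-\mu$ onto the mean-zero functions of coordinate $\tau$. These $t$ subspaces are mutually orthogonal, so
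$$\sum_\tau\mathbb E_v f_\tau(v)^2\le\operatorname{Var}f\le1 .$$
Now $\bar f(u)-\mu$ is the average of $f_\tau(v)$ over $\tau\in[t]$ and the edges $(u,v)$ at $u$. By Jensen's inequality and biregularity,
$$\mathbb E_u(\bar f(u)-\mu)^2\le\frac1t\sum_\tau\mathbb E_vf_\tau(v)^2\le\frac1t .$$
On $[0,1]$, the function $\varphi$ is nondecreasing and $N$-Lipschitz. With (2), this gives
$$\mathbb E_u\,\varphi(\bar f(u))\le\varphi(b/N)+\frac N{\sqrt t}\le\frac{(1-e^{-by_a})^{j_a}}{j_a}+2\eta .$$
Substituting in (6) proves (4). By (3), $P(I)\ge\sum_a\lambda_as_b(j_a,y_a)-5\eta$, which gives (b).

**Distinct penalties.** Each row constructed above has at most $J$ nonzero entries. To obtain distinct entries instead, replace $\xi_{pq}$, for $q\ne p$, by
$$(1-\eta)\xi_{pq}+\eta\,\frac{q}{\sum_{q'\ne p}q'} .$$
The rows remain stochastic. Their off-diagonal entries are positive and distinct, because $(1-\eta)/J>\eta$. Every value $P(I)$ changes by at most $\eta$. Including the initial approximation of the profile, the total error is at most $7\eta\le\epsilon$. ∎

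### A.5 Proof of Theorem 5 and Remark 1

For the theorem, choose a profile that attains $\psi_\beta(r)$ to within $\epsilon/2$. Apply Proposition 4 with $B=\beta$ and error $\epsilon/2$, and use $s_b\ge s_\beta$ for $b\le\beta$.

For the remark, use the one-term profile with $j=2$ and $y=\zeta/(2\beta^2)$, with $B=\beta$ and error $\epsilon<\zeta y/16$. For satisfiable formulas, a set as in the remark reduces the penalty by at least $\zeta y/2-2\epsilon$. For unsatisfiable formulas, every set of cost at most $\beta K$ reduces it by at most $(\beta y)^2/2+2\epsilon=\zeta y/4+2\epsilon$, which is smaller. ∎

### A.6 Proof of Theorem 6

Write $\alpha=1-e^{-\beta y}$ and $r(j,y)=(1-y)/j$. Then
$$s_\beta(j,y)-r(j,y)=\frac{y-\alpha^j}j,\qquad 1-r(j,y)=\frac{j-1+y}j.\tag{7}$$
Define
$$\Delta_\beta=\sup_{j\ge1,\ 0<y\le1}\frac{y-\alpha^j}{j-1+y}.$$
The choice $j=y=1$ shows that $\Delta_\beta\ge e^{-\beta}>0$. Averaging (7) over a profile gives
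$$\psi_\beta(r)\le r+(1-r)\Delta_\beta.\tag{8}$$

**(a)** By Lemma 2 and (8), it suffices to show that $\Delta_\beta\le e^{-\beta}$. Put $C=(1-e^{-\beta})/\beta$. The required inequality is
$$\phi(\alpha):=C\ln\frac1{1-\alpha}-\alpha^j\le(j-1)e^{-\beta}\qquad\text{for }0\le\alpha\le1-e^{-\beta}.$$
It is clear at the left endpoint, and it is Bernoulli's inequality at the right endpoint. At an interior critical point, $C=j\alpha^{j-1}(1-\alpha)$. With $x=1/(1-\alpha)$, this gives
$$\phi(\alpha)=C\Big(\ln x-\frac{x-1}j\Big)\le C\Big(\ln j-1+\frac1j\Big)\le\frac29C(j-1).$$
The first inequality follows by maximizing over $x$. The second is checked directly for $j=1,2,3$, and it persists because the derivative $(j-1)/j^2$ is at most $2/9$ for $j\ge3$. Finally, $Ce^\beta=(e^\beta-1)/\beta$ is increasing in $\beta$ and is below $9/2$ at $\beta=5/2$. Hence $\frac29C\le e^{-\beta}$.

**(b)** The function $\psi_\beta(r)-r-(1-r)e^{-\beta}$ is concave and vanishes at $0$ and $1$. It is therefore enough to make it positive at one point. Take $k=\lfloor\beta\rfloor$, $j=k+2$ and $y=1/\beta$, so that $\alpha<0.633$. By (7), it suffices that
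$$\beta\,(0.633)^{k+2}+\big((k+1)\beta+1\big)e^{-\beta}<1 .$$
For $k=3$, the left side is convex on $[3,4]$, and its values at the endpoints are below $0.96$ and $0.72$. For $k\ge4$, it is at most
$$(k+1)(0.633)^{k+2}+(k^2+k+1)e^{-k},$$
which is decreasing in $k$ and is below $0.71$ at $k=4$.

**(c)** Write $e_\beta=(\ln2)^2/(\beta\ln\beta)$. We use the inequality
$$\ln\alpha\,\ln(1-\alpha)\le(\ln2)^2\qquad(0<\alpha<1),\tag{9}$$
familiar from the analysis of Bloom filters (Broder and Mitzenmacher, 2004). To verify it, note that the left side is symmetric about $1/2$. Its derivative has the sign of $(1-\alpha)\ln(1-\alpha)-\alpha\ln\alpha$, which is concave on $[0,1/2]$ and vanishes at both ends.

We first show that $\Delta_\beta\le(1+o(1))e_\beta$. Only pairs $(j,y)$ with $\alpha^j<y$ matter. Put $y_0=2\ln\beta/\beta$. In each of the following cases, the ratio defining $\Delta_\beta$ is $o(e_\beta)$.

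- If $j=1$, then $\alpha\ge(1-e^{-\beta})y$ by concavity, so the ratio is at most $e^{-\beta}$.
- If $j\ge2$ and $y\ge y_0$, then $y-\alpha^j\le je^{-\beta y}\le j\beta^{-2}$, so the ratio is at most $2\beta^{-2}$.
- If $j\ge2$ and $y\le1/(\beta\ln^2\beta)$, the ratio is at most $y$.

In the remaining case, $y<y_0$ and $\alpha\ge1/(2\ln^2\beta)$ for large $\beta$. The condition $\alpha^j<y$ gives
$$j>\frac{\ln(1/y_0)}{\ln(1/\alpha)}\ge\frac{\ln(1/y_0)}{\ln(2\ln^2\beta)}\to\infty .$$
Hence, uniformly in this case, the ratio is at most
$$\frac{y}{j-1}=(1+o(1))\frac yj\le(1+o(1))\frac{\ln(1-\alpha)\,\ln\alpha}{\beta\ln(1/y_0)}\le(1+o(1))e_\beta ,$$
by (9). Together with (8), this proves both upper bounds.

For the lower bounds, take $y=\ln2/\beta$ and $j=\lceil\log_2(\beta\ln\beta)\rceil$. Then $\alpha=1/2$ and $r_0:=r(j,y)\to0$. By (7),
$$\psi_\beta(r_0)-r_0\ge\frac1j\Big(\frac{\ln2}\beta-\frac1{\beta\ln\beta}\Big)=(1-o(1))e_\beta .$$
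This bounds $\mathcal E(\beta)$ from below. For fixed $r\in(0,1)$ and large $\beta$, concavity on $[r_0,1]$ gives
$$\psi_\beta(r)-r\ge\frac{1-r}{1-r_0}\big(\psi_\beta(r_0)-r_0\big)\ge(1-o(1))(1-r)e_\beta .\qquad∎$$

### A.7 Proof of Corollary 7

If $\mathcal E(\beta)<\epsilon$, Theorem 3 achieves excess $\epsilon$ with factor $\beta$. If $\mathcal E(\beta)>\epsilon$, apply Theorem 5 at a maximizing $r$, with error below $(\mathcal E(\beta)-\epsilon)/2$. An algorithm with excess $\epsilon$ and factor at most $\beta$ would then distinguish the two cases.

For fixed $\eta\in(0,1)$ and $\beta\sim(1\pm\eta)(\ln2)^2/(\epsilon\ln(1/\epsilon))$, Theorem 6(c) gives $\mathcal E(\beta)\sim\epsilon/(1\pm\eta)$. Since $\eta$ is arbitrary, the result follows. ∎

### A.8 Proof of Theorem 8

**(a)** The expected cost is at most $\beta_MK$, where
$$\beta_M=\sum_{k\le M}\frac{H_k}k=\frac12\Big(H_M^2+\sum_{k\le M}\frac1{k^2}\Big)\le\frac12H_M^2+1 .$$
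Since $M\sim\epsilon^{-1}\ln(1/\epsilon)$, we have $H_M\sim\ln(1/\epsilon)$.

By Lemma 1(a), for every $k$ the penalty $P(I)$ is at most
$$\widehat P_k(I)=\sum_{p,j:\ y_{pj}<k/M}\frac{w_{pj}}j+\sum_{p,j:\ y_{pj}\ge k/M}\frac{w_{pj}}j\,|Q_{pj}\cap F_p(I)| .$$
Given $k$, each pair in a layer with $y_{pj}\ge k/M$ is missed with probability at most $e^{-H_k}\le1/(k+1)$. So the second sum has conditional mean at most $1/(k+1)$. Also $\Pr[k/M>y_{pj}]\le1-y_{pj}+1/M$. The value of (1) is at most $P^*$, and hence
$$\mathbb E\,P(I)\le\mathbb E\,\widehat P_k(I)\le P^*+\frac1M+\frac{H_{M+1}-1}M\le P^*+\epsilon .$$

To compute a schedule deterministically, define a *state* to be a value of $k$ together with decisions on an initial segment of the sources. The conditional means of $c(I)$ and $\widehat P_k(I)$ in any state are computable in polynomial time. Start with the uniform distribution on the $M$ states with no decisions. For each source in turn, do the following.

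1. Split every state in the support according to the rounding probability of that source. This preserves both means.
2. Among distributions on the resulting states, minimize the mean of $\widehat P_k$ subject to mean cost at most $\beta_MK$. Keep an optimal vertex of this linear program.

A vertex has at most two positive weights, and the mean of $\widehat P_k$ never increases. The coefficients of each program are conditional means of states, so all numbers have polynomial length. After $n$ steps, the states are sets and form the required schedule.

**(b)** Fix $\eta\in(0,1/2)$ and put $\Gamma=\frac{1+\eta}{1-\eta}+\eta$. We first show that there is an integer $J\ge3$ such that
$$\sum_{j\ge J}\frac{\ln j}{j^2}\,(1-e^{-xj})^j\le\Gamma x\qquad\text{for all }x\ge0.\tag{10}$$
Let $x>0$. The function $\ln j/j$ decreases to zero for $j\ge3$. So the indices $j\ge J$ with $xj\ge(1-\eta)\ln j$ form a tail $j\ge j_0$. If $J$ is large in terms of $\eta$, comparison with an integral bounds their contribution by
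$$\frac{\ln j_0}{j_0^2}+\frac{\ln j_0+1}{j_0}\le(1+\eta)\frac{\ln j_0}{j_0}\le\frac{1+\eta}{1-\eta}\,x .$$
For every other index, $e^{-xj}>j^{\eta-1}$, and so
$$(1-e^{-xj})^j\le xj\,(1-j^{\eta-1})^{j-1}\le xj\,e^{1-j^\eta}.$$
These indices contribute at most $x\sum_{j\ge J}e^{1-j^\eta}(\ln j)/j$, which is at most $\eta x$ for large $J$. This proves (10).

Now let $\epsilon$ be small, and put $M'=\lfloor\eta/(4\epsilon)\rfloor$. Consider the profile indexed by $j=J,\dots,M'$, with layer size $j$ and
$$y_j=\frac j{M'},\qquad\lambda_j=\frac{\ln j}{jZ},\qquad Z=\sum_{j=J}^{M'}\frac{\ln j}j\sim\frac12\ln^2(1/\epsilon).$$
Let $P_0=\sum_j\lambda_j/j$, and note that $\sum_j\lambda_jy_j/j=1/M'$. Apply Proposition 4 with $B=M'Z$ and error $\epsilon$.

For a satisfiable formula, $P^*\le P_0-1/M'+\epsilon$. So a schedule with excess at most $\epsilon$ has
$$\mathbb E\,P(I)\le P_0-\frac1{M'}+2\epsilon .$$

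For an unsatisfiable formula, let $b=c(I)/K$. Then (10) with $x=b/M'$ gives
$$P(I)\ge P_0-\frac{\Gamma b}{M'Z}-\epsilon$$
whenever $b\le B$. The same inequality holds for $b>B$, since its right side is then negative. Because $\eta/M'\ge4\epsilon$, every schedule with $\mathbb E\,c(I)\le(1-\eta)ZK/\Gamma$ has
$$\mathbb E\,P(I)\ge P_0-\frac{1-\eta}{M'}-\epsilon\ge P_0-\frac1{M'}+3\epsilon .$$

An algorithm with excess $\epsilon$ and average budget factor at most $(1-\eta)Z/\Gamma$ would therefore decide 3SAT. As $\eta\to0$, we have $(1-\eta)/\Gamma\to1$. Choosing $\eta$ small in terms of $\zeta$ completes the proof. ∎

### A.9 Proof of Theorem 9

**The guarantee.** Let $D=T(I)-T(I\cup I^*)$. At every earlier stage of the algorithm, the pairs counted in $D$ were unseparated, and each of them is separated by a member of $I^*$. Since $c(I^*)\le K$, every step reduced $T$ by at least $D/K$ per unit of cost. Hence $1-T(I)\ge\beta D$.

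Put $r'=P(I\cup I^*)\le P^*$. Then
$$(1+\beta)D\le1-T(I\cup I^*)\le1-r' .$$
By Lemma 1(b),
$$P(I)\le r'+D\le r'+\frac{1-r'}{1+\beta}\le P^*+\frac{1-P^*}{1+\beta}.$$

**Tightness.** Choose a positive integer $K$ such that $\beta K$ is an integer, and let $\nu$ be a large integer. Create $K$ *useful* sources and $\beta K$ *distracting* sources, all of cost $1$. Each source owns a group of hypotheses.

- The group of a useful source has one decoy and $\nu^2-1$ targets.
- The group of a distracting source has $\nu$ decoys and $\nu^2$ targets.

A target spreads its penalty evenly over the decoys of its group. A decoy places its penalty on one target of its group. Each source flags exactly the decoys of its own group, with likelihoods as in Appendix A.4. If $r>0$, add $\lceil\frac r{1-r}(1+\beta)K\nu^2\rceil$ unflagged hypotheses that place penalties only on each other.

Selecting a source reduces $mT$ by exactly the size of its group, and the distracting groups are larger. So the set $I$ of all distracting sources is both the greedy set of cost $\beta K$ and the unique minimizer of $T$ under that budget. It leaves penalty $1$ on the useful groups and on the added hypotheses. Thus, as $\nu\to\infty$,
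$$P(I)\to r+\frac{1-r}{1+\beta}.$$

The $K$ useful sources leave penalty $0$ on their own groups and $1/\nu$ on the targets of the distracting groups. Decoys form a vanishing fraction of all hypotheses, and the added hypotheses have penalty $1$ under every selection. Hence $P^*\to r$. ∎
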